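# Without an Initial Guess, Counting Attention Heads Is Hurwitz's Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

One head of linear self-attention (LSA) performs a step of gradient descent (GD) in context, provided that the query token carries the right initial guess. When it does not, extra heads help. For scalar labels in dimension $d$, they are known to stop helping by $d+1$. We ask where they stop when the labels are vectors, and show that the answer is given by Hurwitz's problem on sums of squares. If the error of the guess has rank $r$, the smallest optimal layer has $\mu$ or $\mu+1$ heads, where $\mu$ is the least inner dimension of a factorization $\|x\|^2I_r=A(x)B(x)$ into matrices of linear forms. At full rank it has exactly $\mu$ heads. For $d=1,\dots,10$ this gives $1,2,4,4,8,8,8,8,16,16$, and $d+1$ heads suffice if and only if $d\in\{1,2,3,4,7,8\}$. Below saturation, we prove that the gap to GD follows a water-filling law in the singular values of the error. For a large orthogonal error we give a closed-form bound on the gap, which is exact if and only if the number of heads is at most the Radon–Hurwitz number of $d$.

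## 1 Introduction

A standard model of in-context learning (ICL) is a layer of linear self-attention trained on random linear regression tasks. Under a centered isotropic prior, the best such layer takes one step of gradient descent, and one head is enough (von Oswald et al., 2023; Ahn et al., 2023; Mahankali et al., 2024).

A non-zero prior mean changes this. Zhang et al. (2024) proved that one head then stays a positive distance from GD. Xie et al. (2025) traced the gap to the *initial guess* $y_q$, the entry in the label slot of the query. They observed that extra heads partly make up for a wrong guess, and proved that the benefit ends by $d+1$ heads. Their proof uses a feature of scalar labels: with $d+1$ heads the hypothesis class is already as large as it can be. With $d$-dimensional labels, the class keeps growing until there are more than $d^2/2$ heads. This leads to our question: *how many heads does a wrong initial guess cost when the labels are vectors?*

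We show that an optimal layer repairs the guess by multiplying the missing linear map by the mean squared norm of the context. Each head supplies one product of two bilinear forms. Counting heads therefore amounts to finding the shortest identity
$$(x_1^2+\dots+x_d^2)(u_1^2+\dots+u_r^2)=\sum_h f_h(x,u)\,g_h(x,u),$$
up to a factor of two that a matrix version of the identity removes. The thresholds are set by the complex numbers, quaternions and octonions, and by the topology of projective space.

**Contributions.**

1. We identify the size of the smallest optimal layer with a Hurwitz number. The identification is exact for a full-rank error and within one head for every rank (Theorem 3).
2. At full rank, we compute the threshold for all $d\le10$ and find all dimensions in which $d$ or $d+1$ heads suffice. The risk saturates polynomially earlier than the hypothesis class (Corollary 4).
3. We prove asymptotically matching bounds on the gap to GD for an error with arbitrary spectrum (Theorem 5 and Corollary 6).
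4. For an orthogonal error, we bound the slope of the gap in closed form and determine exactly when the bound is attained (Theorem 7).

**Scope.** We use the architecture and Gaussian tasks of Xie et al. (2025), with vector labels. All results concern the population risk and hold at every finite context length.

### 1.1 Related Work

The closest results are the saturation theorem of Xie et al. (2025) and the single-head lower bound of Zhang et al. (2024), both for scalar labels. Chen et al. (2024) and He et al. (2025) study vector labels with softmax attention, where heads divide the tasks among themselves. In our setting one head performs the gradient step for all outputs, and further heads are needed only because of the guess. Amsel et al. (2024) and Rajaraman et al. (2026) prove head lower bounds for low-rank heads and for Boolean functions, respectively.

Shapiro (2000) surveys Hurwitz's problem, including the topological tools we use. Hrubeš et al. (2011) studied the version with sums of products in circuit complexity. Over $\mathbb C$, Hrubeš (2024) obtained identities of length $O(d^{1.62})$, and Gaspers (2026) gives length $d^{\sqrt2+o(1)}$. We do not improve these bounds. Our contribution is their equivalence with the head count, for which we know of no precedent.

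## 2 Preliminaries

Matrix norms are Frobenius norms. Features lie in $\mathbb R^d$, labels lie in $\mathbb R^k$, and the context has $C\ge1$ examples.

**Linear regression tasks.** The task is $W=W_\star+\Xi\in\mathbb R^{k\times d}$, where the prior mean $W_\star$ is fixed and $\Xi$ has independent $\mathcal N(0,1)$ entries. The features $x_1,\dots,x_C,x_q$ are independent $\mathcal N(0,I_d)$ vectors, independent of $\Xi$, and $y_i=Wx_i$. The embedding matrix is
$$E=\begin{bmatrix}x_1&\cdots&x_C&x_q\\ y_1&\cdots&y_C&y_q\end{bmatrix},\qquad y_q=Vx_q .$$
The matrix $V$ is fixed, and the usual embedding has $V=0$. The *guess error* is $\Delta=W_\star-V$. We write $r$ for its rank and $\sigma_1,\dots,\sigma_r$ for its non-zero singular values.

**Multi-head linear self-attention.** With the mask $W^M=\operatorname{diag}(I_C,0)$, the prediction $f(E)$ consists of the last $k$ entries of the last column of
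$$E+\frac1C\sum_{h=1}^H W_h^PW_h^V\,E\,W^ME^\top (W_h^K)^\top W_h^Q\,E .$$
The trainable weights are arbitrary square matrices of size $d+k$.

**ICL risk.** Let $\mathcal R(f)=\mathbb E\|f(E)-Wx_q\|^2$. Let $\mathcal R_H$ be its infimum over $H$-head layers, and put $\mathcal R_\infty=\inf_H\mathcal R_H$. Since an infimum need not be attained, there are two thresholds:
$$H_{\rm sat}=\min\{H:\mathcal R_H=\mathcal R_\infty\},\qquad H_{\rm opt}=\min\{H:\text{some $H$-head layer has risk }\mathcal R_\infty\}.$$
Put
$$S=\frac1C\sum_{i=1}^Cx_ix_i^\top,\qquad \eta=\frac{C}{C+d+1},\qquad c=\frac{C}{Cd+2}.$$
One GD step from $W_\star$ with step size $\eta$ returns $W_\star+\eta\,\Xi S$. We denote its risk by $\mathcal R_{\rm GD}$.

**Hurwitz numbers.** We use three quantities, each nondecreasing in both arguments.

- $\mu(d,r)$ is the least $H$ such that $\|x\|^2I_r=A(x)B(x)$, where $A$ is $r\times H$, $B$ is $H\times r$, and their entries are real linear forms in $x\in\mathbb R^d$.
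- $s_{\mathbb F}(d,r)$ is the least number of squares of bilinear forms over $\mathbb F$ that sum to $(\sum_{i\le d}x_i^2)(\sum_{j\le r}u_j^2)$. Determining it is Hurwitz's problem.
- $\nu(d,r)$ is the least $n$ for which there is a *nonsingular* bilinear map $\mathbb R^d\times\mathbb R^r\to\mathbb R^n$, meaning one that vanishes only when an argument does.

They satisfy (Appendix A.4)
$$\nu\le\mu\le s_{\mathbb R},\qquad \tfrac12s_{\mathbb C}\le\mu\le2s_{\mathbb C}. \tag{1}$$

For $n=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, the Radon–Hurwitz number is $\rho(n)=8a+2^b$. We use the following classical facts; see Shapiro (2000).

- **(F1), Hurwitz and Radon.** If $H\le\rho(n)$, there are real $n\times n$ matrices $J_1,\dots,J_H$ with $J_h^\top J_l+J_l^\top J_h=2\delta_{hl}I$. Hence $s_{\mathbb R}(n,\rho(n))\le n$. A separate classical identity gives $s_{\mathbb R}(10,10)\le16$.
- **(F2), Stiefel and Hopf.** If $\nu(a,b)\le n$, then $(s+t)^n=0$ in $\mathbb F_2[s,t]/(s^a,t^b)$.
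- **(F3), Adams (1962).** Let $\xi$ be the tautological line bundle on $\mathbb{RP}^{a-1}$. The $n$-fold sum $n\xi$ is stably trivial if and only if $a\le\rho(n)$.

## 3 Head Saturation in Linear Self-Attention

We first describe the hypothesis class algebraically. Write $\tilde y=y-W_\star x$ for the residual of a token. An *$H$-head polynomial* is a product $N=AB$, where $A$ is $k\times H$, $B$ is $H\times d$, and their entries are linear forms in $(x,\tilde y)$. Its context average is $\bar N=\frac1C\sum_iN(x_i,\tilde y_i)$.

**Lemma 1.** *The predictors of $H$-head layers are exactly the maps $f(E)=(V+\bar N)x_q$ with $N$ an $H$-head polynomial.*

**Lemma 2.** *Let $N_\star(x,\tilde y)=c\|x\|^2\Delta+\eta\,\tilde yx^\top$. Every layer satisfies*
$$\mathcal R(f)-\mathcal R_{\rm GD}=\mathbb E\|\bar N-\eta\,\Xi S-\Delta\|^2=\frac{2\|\Delta\|^2}{Cd+2}+\mathbb E\|\bar N-\bar N_\star\|^2. \tag{2}$$
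*Moreover, $N\mapsto(\mathbb E\|\bar N\|^2)^{1/2}$ is a norm on the $k\times d$ matrices of quadratic forms in $(x,\tilde y)$.*

Every matrix of quadratic forms can be built from finitely many heads. Hence $\mathcal R_\infty=\mathcal R_{\rm GD}+2\|\Delta\|^2/(Cd+2)$, and $N_\star$ is the unique optimal polynomial. If $\Delta=0$, it needs one head. Our main theorem gives its cost otherwise.

**Theorem 3.** *For all $d,k,C$ and every guess error of rank $r\ge1$,*
$$\mu(d,r)\le H_{\rm opt}\le\min\{\mu(d,r)+1,\ \mu(d,d)\},\qquad \nu(d,r)\le H_{\rm sat}\le H_{\rm opt}.$$
*In particular, $H_{\rm opt}=\mu(d,d)$ when $r=d$.*

The proof is in Appendix A.3. Setting $\tilde y=0$ in an optimal layer produces a factorization of $\|x\|^2I_r$. Conversely, a factorization and one GD head produce an optimal layer. At full rank the GD head is free, because the attention scores of any factorization can be arranged to include the inner product $x^\top x_q$. The bound on $H_{\rm sat}$ holds because nonsingularity is an open condition, so it also covers sequences of layers with diverging weights.

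**Corollary 4.** *Suppose that $r=d$.*

*(a) For $d\le10$ the two thresholds coincide:*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $H_{\rm sat}=H_{\rm opt}$ | 1 | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 | 16 |

*(b) $\mathcal R_d=\mathcal R_\infty$ if and only if $d\in\{1,2,4,8\}$. Likewise, $\mathcal R_{d+1}=\mathcal R_\infty$ if and only if $d\in\{1,2,3,4,7,8\}$.*

*(c) $\frac12s_{\mathbb C}(d,d)\le H_{\rm opt}\le2s_{\mathbb C}(d,d)$. In particular, $H_{\rm opt}\le d^{\sqrt2+o(1)}$.*

**Relation to earlier work.** Since $\mu(d,1)=d$, the case $r=1$ of Theorem 3 recovers the bound $d+1$ of Xie et al. (2025). Their capacity argument cannot give the threshold at full rank. For $k=d$, the matrices of quadratic forms make up a space of dimension $d^3(2d+1)$, while a head has $4d^2$ effective parameters. Filling this space takes more than $d^2/2$ heads. Until then every new head enlarges the class, because a class closed under adding a head is the whole space. By part (c), the risk stops improving much earlier.

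## 4 Linear Self-Attention Below Saturation

### 4.1 A Water-Filling Law

We now ask how much of the gap a smaller number of heads can remove. For $\beta\ge0$, define
$$g(\theta)=\frac{1-\theta}{1-\theta+C\theta},\qquad \Gamma(\beta)=\min\Big\{\sum_{i=1}^r\sigma_i^2\,g(\theta_i):\ \theta\in[0,1]^r,\ \sum_i\theta_i\le\beta\Big\}.$$
Here $\theta_i$ is the fraction of a head spent on the $i$-th singular direction. The function $g$ is decreasing and convex. For $C>1$, the minimizer is $\theta_i=(\lambda\sigma_i-1)/(C-1)$, clipped to $[0,1]$, for a suitable level $\lambda$.

**Theorem 5.** *Let $\Delta$ and $C$ be arbitrary.*

*(a) For every $H$, we have $\mathcal R_H-\mathcal R_{\rm GD}\ge\Gamma(H+1)$.*

*(b) Let $\varepsilon\in\{\frac12,\frac14,\frac18,\dots\}$ and $n=\varepsilon^{-2}$. If $d\ge n$, $\beta\ge0$ and $H\ge\beta/(1-\varepsilon)+n2^n$, then*
$$\mathcal R_H-\mathcal R_{\rm GD}\le(1+2\varepsilon)\,\Gamma(\beta)+\frac{2\varepsilon\|\Delta\|^2}{C}.$$

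For the lower bound, each context token contributes a random matrix of low rank, and the layer averages $C$ of them to estimate $\Delta$. The difficulty in the upper bound is that these matrices must be quadratic in a Gaussian vector. The obvious construction gives direction $i$ its own head, proportional to $x_i^2$. It uses $r$ heads and leaves a relative error of $2/(C+2)$, although $\Gamma(r)=0$. We instead share heads among many directions using anticommuting matrices, so that each token contributes nearly a fixed multiple of an orthogonal projection on each block of directions.

**Corollary 6.** *Let the non-zero singular values of $\Delta$ be equal, and let $r\to\infty$ with $H/r\to\alpha>0$. Then, uniformly in $C$,*
$$\frac{\mathcal R_H-\mathcal R_{\rm GD}}{\|\Delta\|^2}=\begin{cases}(1+o(1))\,\dfrac{1-\alpha}{1-\alpha+\alpha C},&\alpha<1,\\[2mm] o(1/C),&\alpha\ge1.\end{cases}$$

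**Relation to earlier work.** Allocations of this type occur in minimum-variance unbiased low-rank approximation (Wang et al., 2018; Benzing et al., 2019; Barnes et al., 2025). Part (a) is a version of that variance bound with averaging and shrinkage. Those works may choose any sampling law. Part (b) shows that attention nearly achieves the bound using only the Gaussian tokens it is given.

### 4.2 The Exact Slope of the Gap

Xie et al. (2025) observed experimentally that the gap grows roughly linearly in the squared norm of the prior mean. For an orthogonal error, we can analyze the slope in every finite dimension.

**Theorem 7.** *Let $k=d$, $1\le H\le d$, and $\Delta=mO$ with $O$ orthogonal. The limit $\kappa_H=\lim_{m\to\infty}(\mathcal R_H-\mathcal R_{\rm GD})/\|\Delta\|^2$ exists, and*
$$\kappa_H\ge\frac{d+2-H}{d+2-H+CH},$$
*with equality if and only if $H\le\rho(d)$.*

Equality requires the heads to write in linearly independent directions for every non-zero token. This is the obstruction that limits the number of vector fields on a sphere. In odd dimension it already applies to the second head.

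## 5 Examples

**Two dimensions.** Let $d=2$, and let $J$ be the rotation by a right angle. Then $\|x\|^2I=xx^\top+(Jx)(Jx)^\top$, so
$$N_\star=(c\Delta x+\eta\tilde y)\,x^\top+(c\Delta Jx)(Jx)^\top .$$
One head scores tokens by the inner product with the query, and the other by the signed area. Quaternion and octonion multiplication give the layers for $d=4$ and $d=8$.

**Ten dimensions.** The experiments of Xie et al. (2025) use $d=C=10$. Theorem 3 gives the following thresholds (Appendix A.4).

| Rank $r$ of the guess error | 1, 2 | 3, 4 | 5, 6 | 7 to 10 |
|---|---|---|---|---|
| $H_{\rm sat}$ and $H_{\rm opt}$ | 10 or 11 | 12 or 13 | 14 or 15 | 16 |

Thus eleven heads saturate the risk exactly when $r\le2$. For an orthogonal error, $\rho(10)=2$ gives $\kappa_1=11/21$, $\kappa_2=1/3$ and $\kappa_3>3/13$. The gap first reaches its floor $\|\Delta\|^2/51$ at sixteen heads.

**Twelve dimensions.** Zhang and Zhu (2026) write $\|x\|^2\|u\|^2$ on $\mathbb R^{12}\times\mathbb R^{12}$ as $17$ real squares minus one square. This is a factorization $B^\top DB$ with $D$ a diagonal sign matrix, so $H_{\rm opt}\le18$. Since $s_{\mathbb R}(12,12)\ge21$ (Yiu, 1986), the smallest optimal layer at full rank cannot come from a real sum of squares.

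## 6 Conclusion

With the right initial guess, one head is optimal for any number of outputs. With a guess error of rank $r$, heads reduce the gap to GD according to a water-filling law until there are about $r$ of them. Reaching the exact optimum requires a sum-of-squares identity, and the bound $d+1$ for scalar labels is the rank-one case of this requirement.

**Limitations.** We treat one linear layer with isotropic Gaussian features and noiseless labels, and we do not study whether training finds the optimal weights. We do not determine the growth rate of $H_{\rm opt}$ in $d$: by Corollary 4(c), this is equivalent to determining that of Hurwitz's problem over $\mathbb C$. We also leave open whether $H_{\rm sat}=H_{\rm opt}$ always holds.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Let $z_i=(x_i,y_i)$. Let $P_h$ consist of the last $k$ rows of $W_h^PW_h^V$, and put $Q_h=(W_h^K)^\top W_h^Q\begin{bmatrix}I_d\\V\end{bmatrix}$. Then
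$$f(E)=Vx_q+\frac1C\sum_{i=1}^C\sum_{h=1}^H(P_hz_i)(z_i^\top Q_h)\,x_q .$$
The matrices $P_h\in\mathbb R^{k\times(d+k)}$ and $Q_h\in\mathbb R^{(d+k)\times d}$ are arbitrary. Take $P_hz$ as the columns of $A$ and $z^\top Q_h$ as the rows of $B$. The change of variables $(x,y)\mapsto(x,\tilde y)$ is linear and invertible, which gives the claim. ∎

### A.2 Proof of Lemma 2

We use an orthogonality argument in the manner of Mahankali et al. (2024).

**Step 1: Moments.** From $\mathbb E[\|x\|^2xx^\top]=(d+2)I$ we obtain $\mathbb ES^2=I/\eta$ and $\mathbb E[(\operatorname{tr}S)S]=I/c$. Since $\mathbb ES=I$,
$$\mathbb E[(I-\eta S)S]=0,\qquad \mathbb E[(1-c\operatorname{tr}S)S]=0. \tag{3}$$
In particular, $\mathbb E(1-c\operatorname{tr}S)^2=1-cd=2/(Cd+2)$.

**Step 2: Orthogonality.** Averaging over $x_q$ gives $\mathcal R(f)=\mathbb E\|\bar N-\Delta-\Xi\|^2$. Since $\tilde y_i=\Xi x_i$,
$$\bar N-\Delta-\Xi=(\bar N-\bar N_\star)-(1-c\operatorname{tr}S)\Delta-\Xi(I-\eta S). \tag{4}$$
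The entries of the first term lie in the span $\mathcal L$ of the entries of $S$, $\Xi S$ and $\Xi S\Xi^\top$. For fixed $\Xi$, every element of $\mathcal L$ is linear in $S$. By (3), $1-c\operatorname{tr}S$ is therefore orthogonal to $\mathcal L$.

The entries of $\Xi(I-\eta S)$ are odd in $\Xi$, so they are orthogonal to constants and to the entries of $S$ and $\Xi S\Xi^\top$. They are also orthogonal to those of $\Xi S$:
$$\mathbb E\big[(\Xi(I-\eta S))_{ai}(\Xi S)_{bj}\big]=\delta_{ab}\,\mathbb E[(I-\eta S)S]_{ij}=0 .$$
So the three terms of (4) are orthogonal. The last has mean square $\mathcal R_{\rm GD}$, and the first two sum to $\bar N-\eta\Xi S-\Delta$. This proves (2).

**Step 3: Definiteness.** If $\mathbb E\|\bar N\|^2=0$, the polynomial $\sum_iN(x_i,\Xi x_i)$ vanishes identically. Setting $x_2=\dots=x_C=0$ gives $N(x,\Xi x)=0$ for all $x$ and $\Xi$. The pairs $(x,\Xi x)$ are dense in $\mathbb R^{d+k}$, so $N=0$. ∎

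### A.3 Proof of Theorem 3

By Lemmas 1 and 2, $H_{\rm opt}$ is the least $H$ for which $N_\star$ is an $H$-head polynomial. Fix $L\in\mathbb R^{r\times k}$ and $M\in\mathbb R^{d\times r}$ with $cL\Delta M=I_r$.

**Step 1: Lower bounds.** If $N_\star=AB$, then
$$\big(LA(x,0)\big)\big(B(x,0)M\big)=\|x\|^2I_r .$$
Hence $H_{\rm opt}\ge\mu(d,r)$.

Suppose only that $\mathcal R_H=\mathcal R_\infty$. By Lemma 2 and the equivalence of norms in finite dimension, some $H$-head polynomials $A_jB_j$ converge to $N_\star$ coefficientwise. Then $LA_j(x,0)B_j(x,0)M\to I_r$ uniformly on the unit sphere. For large $j$, the matrix $B_j(x,0)M$ is thus injective for every $x\ne0$. The map $(x,u)\mapsto B_j(x,0)Mu\in\mathbb R^H$ is nonsingular, so $H_{\rm sat}\ge\nu(d,r)$. The inequality $H_{\rm sat}\le H_{\rm opt}$ holds by definition.

**Step 2: A separate GD head.** Write $c\Delta=UU'$ with inner dimension $r$. If $A(x)B(x)=\|x\|^2I_r$, then
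$$N_\star=(UA(x))(B(x)U')+\eta\,\tilde yx^\top .$$
Hence $H_{\rm opt}\le\mu(d,r)+1$.

**Step 3: Absorbing the GD head.** Let $A(x)B(x)=\|x\|^2I_d$ have inner dimension $H=\mu(d,d)$, and write the rows of $B(x)$ as $x^\top Q_h$. We show that the span of the $Q_h$ contains an invertible matrix, by a maximal-rank argument as in Flanders (1962).

Let $Q=\sum_h\ell_hQ_h$ have the largest rank $p$ in the span, and suppose that $p<d$. Choose non-zero $v,w$ with $v^\top Q=0$ and $Qw=0$. Since $A(v)B(v)w=\|v\|^2w\ne0$, some $h$ has $v^\top Q_hw\ne0$. Choose $d\times p$ matrices $F,G$ with $F^\top QG=I_p$. Then
$$\det\big([F\ \ v]^\top(Q+tQ_h)[G\ \ w]\big)=t\,v^\top Q_hw+O(t^2).$$
This is non-zero for small $t\neq0$, which contradicts the maximality of $p$.

So $Q$ is invertible. Put $A'=QA$ and $B'=BQ^{-1}$. Then $A'B'=\|x\|^2I_d$ and $\ell^\top B'(x)=x^\top$. Consequently
$$N_\star=\big(c\Delta A'(x)+\eta\,\tilde y\,\ell^\top\big)B'(x),$$
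and $H_{\rm opt}\le\mu(d,d)$. ∎

### A.4 Proofs of (1), Corollary 4 and the Table in Section 5

**Inequalities (1).** Suppose $AB=\|x\|^2I_r$. Then $(x,u)\mapsto B(x)u$ is nonsingular, so $\nu\le\mu$. Also, $\|x\|^2\|u\|^2=u^\top ABu$ is a sum of $\mu$ products of bilinear forms. Each product equals $(\frac{f+g}2)^2+(\mathrm i\frac{f-g}2)^2$, so $s_{\mathbb C}\le2\mu$.

A sum-of-squares identity is the same as a factorization $B(x)^\top B(x)=\|x\|^2I_r$. Over $\mathbb R$ this gives $\mu\le s_{\mathbb R}$. Over $\mathbb C$, write $B=B_1+\mathrm iB_2$. Taking real parts gives $B_1^\top B_1-B_2^\top B_2=\|x\|^2I_r$, so $\mu\le2s_{\mathbb C}$.

**Part (a).** The case $d=1$ is immediate. Let $2^{p-1}<d\le2^p$. All coefficients of $(s+t)^{2^p-1}$ are odd, and its monomial $s^{2^{p-1}}t^{2^{p-1}-1}$ is non-zero modulo $(s^d,t^d)$. By (F2), $\nu(d,d)\ge2^p$. For $d\le10$, (F1) and monotonicity give $s_{\mathbb R}(d,d)\le2^p$. Now apply Theorem 3 and (1).

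**Part (b).** Sufficiency follows from part (a). For necessity, note that a nonsingular map $\mathbb R^a\times\mathbb R^b\to\mathbb R^n$ embeds $b\xi$ in the trivial rank-$n$ bundle over $\mathbb{RP}^{a-1}$. If $n=b$, then $b\xi$ is trivial. By (F3),
$$\nu(a,b)\le b\quad\Longrightarrow\quad a\le\rho(b). \tag{5}$$
If $n=b+1$, the complement of $b\xi$ is a line bundle, which is either trivial or $\xi$. Then $b\xi$ or $(b+1)\xi$ is stably trivial, so $a\le\rho(b)$ or $a\le\rho(b+1)$.

Take $a=b=d$. The formula for $\rho$ shows that $\rho(n)\ge n-1$ only for $n\in\{1,2,4,8\}$. Thus $H_{\rm sat}\le d$ forces $d$ into this set, and $H_{\rm sat}\le d+1$ forces $d$ or $d+1$ into it.

**Part (c).** The first claim is Theorem 3 with (1). Gaspers (2026, Theorem 35) writes $\|x\|^2\|u\|^2$ on $\mathbb R^d\times\mathbb R^d$ as a sum of $d^{\sqrt2+o(1)}$ products of two integer bilinear forms. Each product is a sum of two complex squares, which gives the second claim.

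**The table for $d=10$.** For $j=0,2,4,6$, the coefficients $\binom{9+j}{j}=1,55,715,5005$ are odd. By (F2), $\nu(10,j+1)\ge10+j$. By (F1), $s_{\mathbb R}(10,2)\le10$, $s_{\mathbb R}(10,4)\le12$ and $s_{\mathbb R}(10,10)\le16$. Splitting the ten variables gives $s_{\mathbb R}(10,6)\le s_{\mathbb R}(8,6)+s_{\mathbb R}(2,6)\le14$. So $\nu=\mu=10,12,14,16$ in the four columns, and Theorem 3 applies. ∎

## B Proofs of Section 4

### B.1 Reduction to Label-Free Heads

Let $\gamma_H(\Delta)$ be the infimum of $\mathbb E\|\bar N-\Delta\|^2$ over $H$-head polynomials $N(x)$ that do not involve $\tilde y$. It is homogeneous of degree two in $\Delta$, and is unchanged when $\Delta$ is multiplied on either side by an orthogonal matrix. We claim that
$$\gamma_{H+1}(\Delta)\le\mathcal R_H-\mathcal R_{\rm GD}\le\gamma_{H-1}(\Delta). \tag{6}$$
Both bounds follow from the first equality in (2). For the upper bound, add the head $\eta\tilde yx^\top$ to a label-free polynomial. For the lower bound, condition on $\Xi$: the map $x\mapsto N(x,\Xi x)-\eta\,\Xi xx^\top$ is then a label-free polynomial with $H+1$ heads.

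We use two further identities. If $\bar Z$ is the mean of $C$ independent copies of a random vector or matrix $Z$, and $D$ is constant, then
$$\mathbb E\|\bar Z-D\|^2=\|D\|^2-2\langle D,\mathbb EZ\rangle+\Big(1-\frac1C\Big)\|\mathbb EZ\|^2+\frac1C\,\mathbb E\|Z\|^2. \tag{7}$$
For $0<\theta\le1$,
$$\min_{a\in\mathbb R}\Big\{\sigma^2-2\sigma a+a^2\Big(1-\frac1C+\frac1{C\theta}\Big)\Big\}=\sigma^2g(\theta). \tag{8}$$

### B.2 Proof of Theorem 5

By (6) it is enough to bound $\gamma_H$. We may assume that $\Delta=\sum_{i\le r}\sigma_ie_ie_i^\top$. In this proof, $x[i]$ denotes a coordinate of a single token $x$.

**Step 1: The lower bound.** Let $N(x)$ have $H$ heads, and let $\Pi(x)$ be the orthogonal projection onto its column space. Put $\theta_i=\mathbb E\|\Pi(x)e_i\|^2\in[0,1]$. Then $\sum_i\theta_i\le\mathbb E\operatorname{rank}N(x)\le H$.

Let $a_i=\mathbb EN_{ii}$. Since $N_{ii}=\langle\Pi e_i,Ne_i\rangle$, Cauchy–Schwarz gives
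$$a_i^2\le\theta_i\,\mathbb E\|Ne_i\|^2 .$$
Also $\|\mathbb ENe_i\|^2\ge a_i^2$. By (7) and (8), column $i$ has error at least $\sigma_i^2g(\theta_i)$. This remains true if $\theta_i=0$, since then $a_i=0$. Summing gives $\gamma_H\ge\Gamma(H)$, and (6) proves part (a).

**Step 2: A sufficient condition for the upper bound.** Let $\theta$ attain $\Gamma(\beta)$. Say that row $N_i$ of a polynomial has *efficiency* $\tau$ if
$$\mathbb EN_i=a\,e_i^\top\ \text{ with } a\ne0,\qquad \mathbb E\|N_i\|^2=a^2/\tau .$$
Necessarily $\tau\le1$. Rescaling a row costs no heads. By (7) and (8), a rescaled row of efficiency $\tau$ has error $\sigma_i^2g(\tau)$.

We will give each row with $\theta_i>0$ efficiency at least $\theta_i/(1+2\varepsilon)$, and set all other rows to zero. The polynomial will be block diagonal, so the head counts of its blocks add.

**Step 3: Light rows.** Call $i$ light if $0<\theta_i\le\varepsilon$, and let $\beta_1$ be the sum of these $\theta_i$. Pack the light indices greedily into groups of total weight at most $1$. All groups but the last have weight above $1-\varepsilon$, so there are at most $\beta_1/(1-\varepsilon)+1$ of them.

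On a group $G$, use the single head
$$N_{ij}=x[i]\cdot\sqrt{\theta_j}\,x[j],\qquad i,j\in G .$$
Row $i$ has mean $\sqrt{\theta_i}\,e_i^\top$ and second moment $\sum_{j\in G}\theta_j+2\theta_i\le1+2\varepsilon$. It has the required efficiency.

**Step 4: Anticommuting blocks.** For each $1\le j\le n$, we build a block of size $2^n$ that uses $j2^n/n$ heads and has efficiency $j/(n+2)$ in every row. The ingredients are the Jordan–Wigner matrices and the coloring of the hypercube by Hamming syndromes.

Since $n$ is a power of two, we can index the first $n$ coordinates of $x$ by an $\mathbb F_2$-vector space $\Omega$ with $n$ elements. Order $\Omega$ arbitrarily, and call this part of the token $x'$. On the space with orthonormal basis $(e_T)_{T\subseteq\Omega}$, define
$$J_ae_T=(-1)^{|\{b\in T:\,b<a\}|}\,e_{T\triangle\{a\}},\qquad a\in\Omega .$$
These matrices are symmetric, square to $I$, and anticommute. So $J(x)=\sum_ax[a]J_a$ satisfies $J(x)^2=\|x'\|^2I$.

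Give $T$ the color $\chi(T)=\sum_{a\in T}a\in\Omega$. Each color class has $2^n/n$ elements. The neighbors $T\triangle\{a\}$ have colors $\chi(T)+a$, so they show every color exactly once. Let $\Pi_j$ be the coordinate projection onto $j$ color classes, and put
$$N(x)=J(x)\,\Pi_j\,J(x).$$
This uses $\operatorname{rank}\Pi_j=j2^n/n$ heads. The coloring gives $\mathbb EN=\sum_aJ_a\Pi_jJ_a=jI$. Since $NN^\top=\|x'\|^2N$, we also have $\mathbb ENN^\top=(n+2)jI$. Every row therefore has efficiency $j/(n+2)$. Passing to a principal submatrix preserves the diagonal means and can only lower the second moments.

**Step 5: Heavy rows.** Call $i$ heavy if $\theta_i>\varepsilon$, and let $\beta_2$ be the sum of these $\theta_i$. Put $j_i=\lceil n\theta_i\rceil$, so that $\theta_i\le j_i/n\le(1+\varepsilon)\theta_i$. For each $j$, divide the heavy indices with $j_i=j$ into blocks of size $2^n$, at most one of them incomplete, and apply Step 4. The efficiencies are at least $\theta_i/(1+2/n)\ge\theta_i/(1+2\varepsilon)$.

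The complete blocks use at most $(1+\varepsilon)\beta_2$ heads. The incomplete ones use at most $\sum_{j\le n}j2^n/n=(n+1)2^{n-1}$.

**Step 6: Totals.** Including the GD head, the number of heads is at most
$$\frac{\beta_1}{1-\varepsilon}+(1+\varepsilon)\beta_2+(n+1)2^{n-1}+2\le\frac{\beta}{1-\varepsilon}+n2^n .$$
Finally, for every $\theta\in[0,1]$,
$$g\Big(\frac{\theta}{1+2\varepsilon}\Big)\le\frac{1-\theta+2\varepsilon}{1-\theta+C\theta}=(1+2\varepsilon)g(\theta)+\frac{2\varepsilon\theta}{1-\theta+C\theta}\le(1+2\varepsilon)g(\theta)+\frac{2\varepsilon}C .$$
Multiplying by $\sigma_i^2$ and summing proves part (b). ∎

### B.3 Proof of Corollary 6

By convexity, $\Gamma(\beta)=\|\Delta\|^2g(\min\{1,\beta/r\})$. For $0<\theta<1$ and every $C$,
$$\frac{1-\theta}{C}\le g(\theta)\le\frac{1-\theta}{C\theta},\qquad |(\log g)'(\theta)|\le\frac1{\theta(1-\theta)} .$$
Fix $\varepsilon$ and apply Theorem 5 with $\beta=(1-\varepsilon)(H-n2^n)$. This is allowed for large $r$, since $d\ge r$, and we have $\beta/r\to(1-\varepsilon)\alpha$.

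If $\alpha<1$, the estimates above show that both bounds on the normalized gap equal $(1+O_\alpha(\varepsilon)+o(1))\,g(\alpha)$, uniformly in $C$. If $\alpha\ge1$, the upper bound is $(O(\varepsilon)+o(1))/C$. Let $\varepsilon\to0$. ∎

### B.4 Proof of Theorem 7

**Step 1: The limit.** Write $\gamma=\gamma_H(I_d)$, and note that $\mathbb E\|\Xi\|^2=d^2$. Label-free polynomials give $\mathcal R_H\le m^2\gamma+d^2$. For any $H$-head layer, conditioning on $\Xi$ gives $\mathbb E\|\bar N-\Delta\|^2\ge m^2\gamma$. The triangle inequality then gives $\sqrt{\mathcal R_H}\ge m\sqrt\gamma-d$. Since $\mathcal R_{\rm GD}$ does not depend on $m$, we conclude that $\kappa_H=\gamma/d$.

**Step 2: The bound.** The objective defining $\gamma$ is continuous and coercive on a finite-dimensional space. It therefore attains the value $\gamma$ at some $N$ in the closure of the label-free $H$-head polynomials. This $N$ has $\operatorname{rank}N(x)\le H$ for all $x$.

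Write $\operatorname{tr}N(x)=x^\top Kx$ with $K$ symmetric, and put $t=\operatorname{tr}K$. Then
$$\|\mathbb EN\|^2\ge\frac{t^2}d,\qquad \|N(x)\|^2\ge\frac{(x^\top Kx)^2}H,\qquad \mathbb E(x^\top Kx)^2=t^2+2\|K\|^2\ge\frac{d+2}d\,t^2. \tag{9}$$
The middle inequality uses $(\operatorname{tr}N)^2\le\operatorname{rank}(N)\,\|N\|^2$. Substituting in (7) and minimizing over $t$,
$$\gamma\ge d-2t+t^2\,\frac{(C-1)H+d+2}{CHd}\ge d\cdot\frac{d+2-H}{d+2-H+CH}. \tag{10}$$

**Step 3: Equality when $H\le\rho(d)$.** Take $J_1,\dots,J_H$ from (F1), and put $N(x)=\sum_h(J_hx)(J_hx)^\top$. The vectors $J_hx$ are orthogonal and have length $\|x\|$. Hence
$$\mathbb EN=HI,\qquad \operatorname{tr}N=H\|x\|^2,\qquad \|N\|^2=H\|x\|^4 .$$
All three inequalities in (9) are equalities for every multiple of $N$. The multiple with the minimizing value of $t$ attains (10).

**Step 4: Equality only when $H\le\rho(d)$.** Suppose that equality holds throughout (10). Then $t>0$. The last inequality in (9) is tight, so $K=(t/d)I$. The middle one is tight almost surely, and hence everywhere by continuity. Thus for $x\ne0$ we have $(\operatorname{tr}N(x))^2=H\|N(x)\|^2>0$, which forces $\operatorname{rank}N(x)=H$.

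By compactness, the $H$-th singular value of $N(x)$ is bounded away from zero on the unit sphere. Any $H$-head polynomial $A(x)B(x)$ close enough to $N$ therefore also has rank $H$ on the sphere. Its $d\times H$ factor $A(x)$ is injective for all $x\neq0$. So $(u,x)\mapsto A(x)u$ is a nonsingular map $\mathbb R^H\times\mathbb R^d\to\mathbb R^d$, and (5) gives $H\le\rho(d)$. ∎
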